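# The Tight Multivariate Chebyshev Bound for Convex Sets: An Orthogonality Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S\subseteq R^n$ be a convex event, not necessarily closed. Over all random vectors $X$ with mean $M$ and positive definite covariance matrix $\Gamma$, the supremum of $P(X\in S)$ is $1/(1+d^2)$, where $d$ is the Mahalanobis distance from $M$ to $S$. We give a short proof of this theorem of Marshall and Olkin, in the form stated by Bertsimas and Popescu. Bessel's inequality for the indicator of an event gives the bound, and its case of equality on a finite sample space shows that the bound is tight. The proof uses no duality, separating hyperplane or nearest point, and it covers the case $d=0$ without a separate argument.

# 1 Introduction.

A random variable with mean zero and variance one exceeds a level $d>0$ with probability at most $1/(1+d^2)$. This inequality of Chebyshev and Cantelli remains valid and best possible in $R^n$, when the half-line is replaced by a convex set. Its usual proofs have two parts: a quadratic function that dominates the indicator of the set, and a distribution whose moments are verified by calculation. Two questions suggest themselves:

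1. *Do the inequality and its tightness follow from one and the same fact?*

2. *Can extremal distributions be obtained without solving moment equations?*

We answer both in the affirmative. We write $X\sim(M,\Gamma)$ if $X$ has mean $M$ and covariance matrix $\Gamma$, and we use the terminology of Bertsimas and Popescu [3].

## The $(\mathbf n,\mathbf 2,\mathbf{R^n})$-Bound Problem.

Given $M\in R^n$, a positive definite matrix $\Gamma$, and an event (a Borel set) $S\subseteq R^n$, determine $\sup_{X\sim(M,\Gamma)}P(X\in S)$. This supremum is called the *tight bound*, and a distribution that attains it is called *extremal*.

Marshall and Olkin [6] solved the problem for closed convex sets that do not contain the mean. Apollonio [2] presents their inequality as Cantelli's bound optimized over separating hyperplanes, and relies on [6] for tightness. Bertsimas and Popescu [3, Theorem 5] treat arbitrary convex events. They invoke strong duality for moment problems, reduce the dual to squares of affine functions, and solve the reduced problem. A separate matrix factorization gives their extremal distributions [3, Theorem 6].

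The shortest complete proof that we know is that of Kuhn, Shafiee and Wiesemann [4, Section 6.6], for closed convex sets. After normalizing to $M=0$ and $\Gamma=I$, they take the point $z$ of $S$ nearest to the origin, and use its optimality condition to verify a quadratic majorant. For tightness when $d>0$, they mix an atom at $z$ with a distribution that has mean $-z/d^2$ and covariance matrix $(1+d^{-2})(I-zz'/d^2)$. One must find these expressions, check that the matrix is positive semidefinite, and check the moments of the mixture. The case $d=0$ requires a second construction.

The ingredients of our argument are classical. The univariate form of Inequality (1) below, which bounds a conditional mean, appears in Mallows and Richter [5]. Moments restricted to an event are also used by Vandenberghe, Boyd and Comanor [8]. The case of equality in (1) is the formula for Christoffel weights in quadrature (see Akhiezer [1] for one variable). Stroud [7] used orthogonal matrices to construct $(n+1)$-point formulas of degree two. We claim only the way in which these facts are combined, which we have not seen elsewhere.

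The contributions of this paper are the following:

1. We prove the tight bound for every convex event from a single identity. The two halves of the proof are the inequality and the equality contained in that identity, so no majorant or distribution has to be guessed.

2. We obtain tightness by completing the constant function to an orthonormal basis and rotating. The moment conditions then hold automatically. One construction covers $d>0$ and $d=0$, and both closed and nonclosed sets. This is the main saving over [4], where the upper bound alone is already short.

3. We recover the extremal distributions of [3] on $n+1$ points, when $M\notin S$ and the distance $d$ is attained. The same conditioning step also gives the tight Markov bound of [3], for nonnegative vectors with positive means.

The results of [3] on computational complexity and on higher moments are outside our scope.

Section 2 restates the moment conditions as orthonormality and derives the identity. Section 3 proves the main theorem and constructs extremal distributions. Section 4 treats the Markov bound, and Section 5 concludes.

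# 2 An Orthonormal Formulation of The $(\mathbf n,\mathbf 2,\mathbf{R^n})$-Bound Problem.

In this section, we derive the only lemma that we need. We denote the indicator of an event $A$ by $\chi_A$, and we equip square integrable random variables with the inner product $E[UV]$. For a random vector $Y$ in $R^k$,

$$Y\sim(0,I)\quad\text{if and only if}\quad 1,Y_1,\ldots,Y_k\ \text{ are orthonormal.}$$

**Lemma 1** *Let $Y\sim(0,I)$ in $R^k$, let $A$ be an event of probability $p>0$, and let $m=E[Y\mid A]$. Then*

$$p\,(1+\|m\|^2)\le 1. \tag{1}$$

*Equality holds if the sample space has $k+1$ points.*

**Proof:** The inner products of $\chi_A$ with $1,Y_1,\ldots,Y_k$ are $p,pm_1,\ldots,pm_k$, and $E[\chi_A^2]=p$. By the Pythagorean theorem,

$$p-p^2(1+\|m\|^2)=E\big[(\chi_A-p-p\,m'Y)^2\big]\ge0. \tag{2}$$

On a sample space with $k+1$ points, the $k+1$ orthonormal functions form a basis. Then $\chi_A$ equals its expansion $p+p\,m'Y$, and (2) is an equality. ■

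# 3 The $(\mathbf n,\mathbf 2,\mathbf{R^n})$-Bound Problem for Convex Sets.

In this section, we apply the inequality in Lemma 1 to bound the probability, and the equality to approach or attain the bound.

## 3.1 The Tight Bound.

**Theorem 1 (Marshall and Olkin [6]; Bertsimas and Popescu [3])** *Let $\Gamma$ be positive definite, and let $S\subseteq R^n$ be a convex event. Then*

$$\sup_{X\sim(M,\Gamma)}P(X\in S)=\frac1{1+d^2},\qquad\text{where}\quad d^2=\inf_{x\in S}\,(x-M)'\Gamma^{-1}(x-M). \tag{3}$$

For empty $S$ we have $d=\infty$, and both sides are zero. We assume from now on that $S$ is nonempty.

**Proof:** The change of variables $x\mapsto\Gamma^{-1/2}(x-M)$ preserves convexity and reduces the problem to $M=0$, $\Gamma=I$ and $d=\inf_{x\in S}\|x\|$.

**(a) The bound holds.** Let $X\sim(0,I)$ with $p=P(X\in S)>0$, and let $m=E[X\mid X\in S]$. Averages of independent draws from the distribution of $X$ given $X\in S$ lie in $S$ by convexity, and they converge to $m$ by the law of large numbers. Hence $m$ lies in the closure of $S$, and $\|m\|\ge d$. Lemma 1 gives $p\le1/(1+d^2)$.

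**(b) The bound is tight.** Let $x\in S$ and $0<p<1/(1+\|x\|^2)$. Take the sample space $\{0,1,\ldots,n+1\}$, with probability $p$ at the point $0$ and positive probabilities at the other points. Complete the constant function $1$ to an orthonormal basis $1,Y_1,\ldots,Y_{n+1}$. Then $Y\sim(0,I)$ in $R^{n+1}$, and the equality in Lemma 1 with $A=\{0\}$ gives

$$\|Y(0)\|^2=\frac1p-1>\|x\|^2 .$$

Thus $Y(0)$ has the same length as $(x,t)$ for some real $t$, and some orthogonal matrix $Q$ maps $Y(0)$ to $(x,t)$. Let $X$ consist of the first $n$ coordinates of $QY$. Since $QY\sim(0,I)$, we have $X\sim(0,I)$ in $R^n$. Since $X(0)=x$, we have $P(X\in S)\ge p$. The supremum of $p$ over all such pairs $(x,p)$ is $1/(1+d^2)$. ■

**Remark:** A singular covariance matrix of rank $r\ge1$ needs no new argument. Write $\Gamma=LL'$, where $L$ is an $n\times r$ matrix of rank $r$. Up to null sets, the vectors $X\sim(M,\Gamma)$ are exactly the vectors $M+LY$ with $Y\sim(0,I)$ in $R^r$. Applying Theorem 1 to the convex set $\{y\mid M+Ly\in S\}$ gives the tight bound $1/(1+d^2)$, with $d^2=\inf\{\|y\|^2\mid M+Ly\in S\}$.

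## 3.2 Extremal Distributions.

The extra coordinate $t$ in the proof above absorbs the gap between $p$ and $1/(1+\|x\|^2)$. When there is no gap, we can omit it. This yields Theorem 6 of [3], with freely chosen weights.

**Theorem 2** *Let $\Gamma$ be positive definite, and let $S$ be a nonempty convex event.*

**(a)** *Suppose that $M\notin S$ and that the infimum in (3) is attained at $x^*\in S$. Let $p_0=1/(1+d^2)$, and let $p_1,\ldots,p_n$ be any positive numbers with sum $1-p_0$. Then there is an extremal distribution with masses $p_0,\ldots,p_n$ at $n+1$ points, the first of which is $x^*$.*

**(b)** *In all cases, the bound (3) is approached by distributions with mean $M$, covariance matrix $\Gamma$, and at most $n+2$ support points.*

**Proof:** **(a)** Normalize to $M=0$ and $\Gamma=I$. Since $d=\|x^*\|>0$, we have $p_0<1$. Give the points of $\{0,\ldots,n\}$ the probabilities $p_0,\ldots,p_n$, and choose an orthonormal basis $1,Y_1,\ldots,Y_n$. By Lemma 1, $\|Y(0)\|^2=1/p_0-1=\|x^*\|^2$, so $QY(0)=x^*$ for some orthogonal matrix $Q$. Then $X=QY\sim(0,I)$ and $P(X\in S)\ge p_0$, so $X$ is extremal by Theorem 1. Its $n+1$ values are distinct, because its covariance matrix is nonsingular.

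**(b)** The distributions in part (b) of the proof of Theorem 1 have these properties. ■

**Remark:** Eq. (2) also explains the quadratic majorant in the earlier proofs. If $X\sim(0,I)$ is extremal, then equality holds throughout part (a) of the proof of Theorem 1. Hence $\|m\|=d$, and almost surely

$$\chi_{\{X\in S\}}=\frac{1+m'X}{1+d^2}.$$

The square of this affine function is the optimal dual polynomial in [3].

# 4 An Application to The $(\mathbf n,\mathbf 1,\mathbf{R^n_+})$-Bound Problem.

In this section, we show that conditioning also replaces duality when only the mean of a nonnegative random vector is known.

**Theorem 3 (Bertsimas and Popescu [3])** *Let $M$ have positive components, and let $S\subseteq R^n_+$ be a nonempty convex event. Over random vectors $X\ge0$ with mean $M$,*

$$\sup P(X\in S)=\sup_{x\in S}\varphi(x),\qquad\text{where}\quad \varphi(x)=\frac1{\max(1,\,x_1/M_1,\ldots,x_n/M_n)}.$$

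**Proof:** Let $p=P(X\in S)>0$ and $m=E[X\mid X\in S]$. Since $X\ge0$, we have $pm\le M$ componentwise, and so $p\le\varphi(m)$. As before, $m$ lies in the closure of $S$. Since $\varphi$ is continuous, $p\le\sup_{x\in S}\varphi(x)$.

For tightness we use the two-point distribution of [3, Theorem 4]. Given $x\in S$ and $0<p<\varphi(x)$, put mass $p$ at $x$ and mass $1-p$ at $(M-px)/(1-p)\ge0$. This distribution has mean $M$ and gives $S$ probability at least $p$. ■

Dividing $S$ according to the index that maximizes $x_i/M_i$ gives the formula stated in [3, Theorem 3].

# 5 Concluding Remarks.

We have derived the tight Chebyshev bound for convex events from the expansion of an indicator in an orthonormal system. Convexity is used once, to place the conditional mean in the closure of $S$. Bessel's inequality limits the length of that conditional mean, and Parseval's identity shows that an atom can reach the limit. The function $1/(1+\|x\|^2)$ therefore appears in both halves of the proof for the same reason.
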